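# Consistency of support vector machines for heavy-tailed distributions by iterating Markov's inequality

Claude

*Autonomous unpublished manuscript*

Christmann, Van Messem, and Steinwart showed that support vector machines (SVMs) with a convex, Lipschitz continuous loss are risk consistent without any moment condition on the output, provided that the risk is computed from the shifted loss. Their proof rests on a representer theorem for general distributions and on Hoeffding's inequality in Hilbert spaces. We give a short, self-contained proof of the whole theorem, including almost sure convergence. Exchanging one observation turns Markov's inequality into a recursion for the tail of the risk, and iterating this recursion gives the result. No subdifferentials, martingales, moment generating functions, or laws of large numbers are used. The proof also covers a Bayes risk of $-\infty$.

AMS 2000 subject classifications: Primary 62G05; secondary 62G08, 62G20, 62G35, 68Q32.

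## 1. INTRODUCTION

In supervised learning one predicts an output $Y\in\mathcal Y$ from an input $X\in\mathcal X$. The distribution $\mathrm P$ of $(X,Y)$ on $\mathcal Z:=\mathcal X\times\mathcal Y$ is accessible only through a data set $D=(z_1,\dots,z_n)$ of independent draws. A measurable *loss function* $L:\mathcal X\times\mathcal Y\times\mathbb R\to[0,\infty)$ charges $L(x,y,t)$ for the prediction $t$.

If $Y$ has heavy tails, every predictor may have infinite expected loss. A remedy going back to Huber [1967] is to work with the *shifted loss* and its *risk*,

$$L^\star(x,y,t):=L(x,y,t)-L(x,y,0),\qquad \mathcal R_{\mathrm P}(f):=\mathbb E_{\mathrm P}L^\star(X,Y,f(X)).$$

Given a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with norm $\|\cdot\|$, a distribution $\mathrm Q$ on $\mathcal Z$, and $\lambda>0$, the *SVM* $f_{\mathrm Q,\lambda}$ is the minimizer of

$$J_{\mathrm Q}(f):=\mathcal R_{\mathrm Q}(f)+\lambda\|f\|^2,\qquad f\in\mathcal H.$$

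The estimator is $f_{\mathrm D,\lambda}$, where $\mathrm D:=n^{-1}\sum_{i=1}^n\delta_{z_i}$.

The central result of Christmann, Van Messem, and Steinwart [2009], their Theorem 8, says that for every $\mathrm P$ the risk of $f_{\mathrm D,\lambda_n}$ tends to the smallest possible risk as $\lambda_n\to0$. Convergence holds in probability if $\lambda_n^2n\to\infty$, and almost surely if $\lambda_n^{2+\delta}n\to\infty$ for some $\delta>0$. They represent $f_{\mathrm P,\lambda}$ as an integral of subgradients, using a theorem of Rockafellar [1976], and then apply Hoeffding's inequality in $\mathcal H$. See Köhler [2023] for later work on shifted losses.

The theorem can also be derived from general tools of learning theory, such as Rademacher averages [Bartlett and Mendelson, 2002]. The shortest earlier route known to us is the stability method of Bousquet and Elisseeff [2002]; see Steinwart [2005] for consistency in classification. It bounds an expectation by exchanging one observation, and then passes to a tail bound by the inequality of McDiarmid [1989]. Bounds in expectation suffice for convergence in probability, even if only $\lambda_nn\to\infty$; see Zhang [2003] and Shalev-Shwartz *et al.* [2010]. They do not, however, give summable probabilities. Sharper tail bounds, with longer proofs, are due to Feldman and Vondrák [2018], Klochkov and Zhivotovskiy [2021], and Nguyen-Cung and Nguyen [2026], among others.

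Our observation is that the exchange of one observation already yields the tail bound. If an indicator is carried through the exchange, a nonnegative translate $W$ of the risk is seen to satisfy

$$t\,\mathrm P^n(W>t)\le a\,\mathrm P^n(W>t-\beta),\tag{1}$$

where $\beta$ is of order $1/(\lambda n)$. Beyond any level larger than $a$, the tail of $W$ therefore shrinks by a fixed factor at each step of length $\beta$.

The ingredients have precedents. The stability estimate and the exchange are those of Bousquet and Elisseeff [2002] and Shalev-Shwartz *et al.* [2010]. Exchanges with exponential weights appear in Chatterjee [2007] and, for stable algorithms, in Feldman and Vondrák [2018]. Iterating an inequality of the form (1) is the method of Arratia and Baxendale [2015, Lemma 2.1] for variables with a bounded size bias coupling. We have not seen (1) derived for the risk of a learning method, and this step is the contribution of the note.

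Section 2 fixes the assumptions, Section 3 states the results, and Section 4 compares the proof with earlier ones. The Appendix contains complete proofs, which invoke none of the results cited above.

## 2. SHIFTED LOSS FUNCTIONS

The following conditions are in force throughout.

**Assumption 1.** $\mathcal X$ and $\mathcal Y$ are measurable spaces. The loss $L$ is convex and Lipschitz continuous in its third argument, with a Lipschitz constant $|L|_1>0$ not depending on $(x,y)$. The space $\mathcal H$ is the separable RKHS of a measurable kernel $k$ on $\mathcal X$ with $0<\|k\|_\infty:=\sup_x\sqrt{k(x,x)}<\infty$.

Every $f\in\mathcal H$ is a pointwise limit of linear combinations of the functions $k(\cdot,x)$, hence measurable. The reproducing property gives $\|f\|_\infty\le\|k\|_\infty\|f\|$. For $z=(x,y)$ we abbreviate

$$\ell(f,z):=L^\star(x,y,f(x)),\qquad c:=|L|_1\|k\|_\infty .$$

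Then $\ell(\cdot,z)$ is convex, and

$$\ell(0,z)=0,\qquad |\ell(f,z)-\ell(g,z)|\le c\|f-g\|,\qquad f,g\in\mathcal H.\tag{2}$$

In particular, $\mathcal R_{\mathrm Q}$ is finite, convex, and continuous on $\mathcal H$ for every distribution $\mathrm Q$.

The *Bayes risk* $\mathcal R^*_{\mathrm P}$ is the infimum of $\mathcal R_{\mathrm P}(f)$ over all measurable $f:\mathcal X\to\mathbb R$ for which the integral exists in $[-\infty,\infty]$. It is at most $\mathcal R_{\mathrm P}(0)=0$. It can equal $-\infty$, for example if $L(x,y,t)=|y-t|$ and $Y=X$ is Cauchy distributed.

**Proposition 2.** *If $\mathcal H$ is dense in $L_1(\mathrm P_X)$, where $\mathrm P_X$ is the distribution of $X$, then $\inf_{g\in\mathcal H}\mathcal R_{\mathrm P}(g)=\mathcal R^*_{\mathrm P}$.*

## 3. MAIN RESULTS

We first record what we need to know about the minimizer. Let $\|\mu\|_{\mathcal M}:=|\mu|(\mathcal Z)$ be the total variation norm of a signed measure $\mu$.

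**Theorem 3** (Existence, uniqueness, and stability)**.** *For every $\lambda>0$ and every distribution $\mathrm Q$, the SVM $f_{\mathrm Q,\lambda}$ exists and is unique. For all distributions $\mathrm Q,\mathrm Q'$,*

$$\|f_{\mathrm Q,\lambda}\|\le\frac c\lambda,\qquad \|f_{\mathrm Q,\lambda}-f_{\mathrm Q',\lambda}\|\le\frac c\lambda\,\|\mathrm Q-\mathrm Q'\|_{\mathcal M}.\tag{3}$$

*The map $(D,z)\mapsto\ell(f_{\mathrm D,\lambda},z)$ is measurable on $\mathcal Z^n\times\mathcal Z$.*

These facts are known, and we include the usual strong convexity proof. Applied to $\mathrm P$ and $(1-\varepsilon)\mathrm P+\varepsilon\mathrm Q$, the second inequality in (3) is the robustness bound of Christmann *et al.* [2009, Theorem 12], with the same constant.

**Theorem 4** (Risk consistency)**.** *Let $\mathrm P$ be any distribution on $\mathcal X\times\mathcal Y$ such that $\mathcal H$ is dense in $L_1(\mathrm P_X)$. Let $D$ consist of the first $n$ terms of an i.i.d. sequence with distribution $\mathrm P$, and let $0<\lambda_n\to0$.*

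*i) If $\lambda_n^2n\to\infty$, then $\mathcal R_{\mathrm P}(f_{\mathrm D,\lambda_n})\to\mathcal R^*_{\mathrm P}$ in probability.*

*ii) If $\lambda_n^2n/\ln n\to\infty$, the convergence is almost sure. This applies in particular if $\lambda_n^{2+\delta}n\to\infty$ for some $\delta>0$.*

Limits are taken in $[-\infty,\infty)$. If $\mathcal H$ is dense in $L_1(\mu)$ for every distribution $\mu$ on $\mathcal X$, the conclusions hold for all $\mathrm P$. Thus Theorem 4 contains both parts of Christmann *et al.* [2009, Theorem 8].

## 4. DISCUSSION

The earlier routes to Theorem 4 also need the existence of the estimator and an approximation statement such as Proposition 2. The saving lies in the control of the sampling error.

*(i)* The original proof passes through $f_{\mathrm P,\lambda}$ and its representer theorem. This requires subdifferentials of integral functionals, their sum and chain rules, and Bochner integrals, followed by a vector-valued exponential inequality. Here the estimator is compared directly with one fixed $g\in\mathcal H$, and none of these tools occurs.

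*(ii)* The classical stability proof uses (3) as we do. It then performs an exchange to bound the mean of the generalization gap, checks that the gap has bounded differences, and applies McDiarmid's inequality. The standard proof of that inequality needs a martingale decomposition, Hoeffding's lemma, and Chernoff's bound. We keep only the exchange: without its indicators, display (4) below is the classical calculation of the mean. The remaining steps are replaced by multiplying instances of (1).

Our aim has been a simpler argument, and we claim no improvement on the best known tail bounds. The other results of Christmann *et al.* [2009], on representation, quantile functions, and the existence of influence functions, are neither used nor reproved.

## APPENDIX: MATHEMATICAL FACTS AND PROOFS

### A.1 Mathematical prerequisites

**Lemma 5** (Iterated Markov inequality)**.** *Let $w:\mathcal Z^n\times\mathcal Z\to[0,\infty)$ be bounded and measurable, and let $a,\beta>0$. Suppose that*

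*a) $w(D',z)\le w(D,z)+\beta$ for all $z$ whenever $D$ and $D'$ differ in at most one entry;*

*b) $\frac1n\sum_{i=1}^n w(D,z_i)+\beta\le a$ for all $D=(z_1,\dots,z_n)$.*

*Then $W(D):=\int w(D,z)\,d\mathrm P(z)$ satisfies (1) for all $t>0$, and*

$$\mathrm P^n(W>a+2\varepsilon)\le\exp\Big(-\frac{\varepsilon^2}{\beta(a+\varepsilon)}\Big),\qquad\varepsilon>0 .$$

*Proof of Lemma 5.* Let $Z_0,Z_1,\dots,Z_n$ be independent with distribution $\mathrm P$. Put $D:=(Z_1,\dots,Z_n)$, and let $D^i$ be $D$ with $Z_i$ replaced by $Z_0$. Then $D^i$ has distribution $\mathrm P^n$, and

$$\begin{aligned}
t\,\mathrm P^n(W>t)&\le\mathbb E\big[W(D^i)\,\mathbf 1\{W(D^i)>t\}\big]\\
&=\mathbb E\big[w(D^i,Z_i)\,\mathbf 1\{W(D^i)>t\}\big]\\
&\le\mathbb E\big[(w(D,Z_i)+\beta)\,\mathbf 1\{W(D)>t-\beta\}\big].
\end{aligned}\tag{4}$$

The equality holds because $Z_i$ is independent of $D^i$. The last line uses $w\ge0$, condition a), and its integrated form $W(D^i)\le W(D)+\beta$. Averaging over $i$ and using b) gives (1).

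Now apply (1) successively at $t=a+2\varepsilon-j\beta$ for $j=0,\dots,\lfloor\varepsilon/\beta\rfloor$, and bound the last probability by $1$. There are at least $\varepsilon/\beta$ steps, and each contributes a factor

$$\frac at\le\frac a{a+\varepsilon}\le e^{-\varepsilon/(a+\varepsilon)}.\qquad\square$$

### A.2 Proofs for Section 2

*Proof of Proposition 2.* Let $f$ be measurable with $\mathcal R_{\mathrm P}(f)\in[-\infty,\infty)$, and put $f_m:=f\,\mathbf 1\{|f|\le m\}$. Since $L^\star(x,y,0)=0$,

$$L^\star(x,y,f_m(x))=L^\star(x,y,f(x))\,\mathbf 1\{|f(x)|\le m\}.$$

Monotone convergence, applied to the positive and negative parts, gives $\mathcal R_{\mathrm P}(f_m)\to\mathcal R_{\mathrm P}(f)$. Each $f_m$ is bounded, and for $g\in\mathcal H$,

$$|\mathcal R_{\mathrm P}(g)-\mathcal R_{\mathrm P}(f_m)|\le|L|_1\|g-f_m\|_{L_1(\mathrm P_X)}.$$

By density, $\inf_{\mathcal H}\mathcal R_{\mathrm P}\le\mathcal R_{\mathrm P}(f_m)$ for every $m$, so $\inf_{\mathcal H}\mathcal R_{\mathrm P}\le\mathcal R_{\mathrm P}(f)$. Hence $\inf_{\mathcal H}\mathcal R_{\mathrm P}\le\mathcal R^*_{\mathrm P}$. The reverse inequality holds by definition. $\square$

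### A.3 Proofs for Section 3

*Proof of Theorem 3.* By (2), $J_{\mathrm Q}$ is continuous and $J_{\mathrm Q}(f)\ge\lambda\|f\|^2-c\|f\|$. Hence $m_{\mathrm Q}:=\inf J_{\mathrm Q}$ is finite. Convexity of $\mathcal R_{\mathrm Q}$ and the parallelogram identity give

$$m_{\mathrm Q}\le J_{\mathrm Q}\Big(\frac{f+g}2\Big)\le\frac{J_{\mathrm Q}(f)+J_{\mathrm Q}(g)}2-\frac\lambda4\|f-g\|^2,$$

and therefore

$$\frac\lambda2\|f-g\|^2\le J_{\mathrm Q}(f)+J_{\mathrm Q}(g)-2m_{\mathrm Q},\qquad f,g\in\mathcal H.\tag{5}$$

So every minimizing sequence is Cauchy, its limit is a minimizer, and the minimizer is unique. The first bound in (3) follows from $J_{\mathrm Q}(f_{\mathrm Q,\lambda})\le J_{\mathrm Q}(0)=0$.

For the second bound, take $f=f_{\mathrm Q,\lambda}$ and $g=f_{\mathrm Q',\lambda}$, and add the inequalities (5) for $\mathrm Q$ and $\mathrm Q'$. The penalty terms cancel, leaving

$$\lambda\|f-g\|^2\le\int\big(\ell(g,z)-\ell(f,z)\big)\,d(\mathrm Q-\mathrm Q')(z)\le c\,\|f-g\|\,\|\mathrm Q-\mathrm Q'\|_{\mathcal M}.$$

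For measurability, let $(g_j)$ be dense in $\mathcal H$. Then $m_{\mathrm D}=\inf_jJ_{\mathrm D}(g_j)$ is measurable in $D$, and so is the first index $j=j(D,s)$ with $J_{\mathrm D}(g_j)<m_{\mathrm D}+1/s$, for $s\in\mathbb N$. By (5) and (2), $\ell(f_{\mathrm D,\lambda},z)$ is the pointwise limit, as $s\to\infty$, of the measurable functions $\ell(g_{j(D,s)},z)$. $\square$

*Proof of Theorem 4.* Fix a real number $r>\mathcal R^*_{\mathrm P}$. By Proposition 2 there are $g\in\mathcal H$ and $\varepsilon>0$ with $\mathcal R_{\mathrm P}(g)+3\varepsilon=r$. Put

$$M:=\frac{2c^2}{\lambda_n},\qquad\beta:=\frac Mn,\qquad w(D,z):=M+\ell(f_{\mathrm D,\lambda_n},z)-\ell(g,z).$$

In both parts of the theorem $\lambda_n\to0$ and $\lambda_nn\to\infty$. Hence, for all large $n$,

$$\|g\|\le c/\lambda_n,\qquad\lambda_n\|g\|^2+\beta\le\varepsilon,\qquad2\varepsilon\le M.$$

For such $n$ we check the hypotheses of Lemma 5 with $a:=M+\varepsilon$.

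- By (3), $\|f_{\mathrm D,\lambda_n}-g\|\le2c/\lambda_n$, so (2) gives $0\le w\le2M$.
- If $D$ and $D'$ differ in at most one entry, then $\|\mathrm D-\mathrm D'\|_{\mathcal M}\le2/n$, so (2) and (3) give a).
- Since $J_{\mathrm D}(f_{\mathrm D,\lambda_n})\le J_{\mathrm D}(g)$, we have $\mathcal R_{\mathrm D}(f_{\mathrm D,\lambda_n})-\mathcal R_{\mathrm D}(g)\le\lambda_n\|g\|^2\le\varepsilon-\beta$, which is b).

Here $W(D)=M+\mathcal R_{\mathrm P}(f_{\mathrm D,\lambda_n})-\mathcal R_{\mathrm P}(g)$ and $a+\varepsilon\le2M$. Lemma 5 therefore yields

$$\mathrm P^n\big(\mathcal R_{\mathrm P}(f_{\mathrm D,\lambda_n})>r\big)=\mathrm P^n(W>a+2\varepsilon)\le\exp\Big(-\frac{\varepsilon^2n}{2M^2}\Big)=\exp\Big(-\frac{\varepsilon^2\lambda_n^2n}{8c^4}\Big).\tag{6}$$

*(i)* The right side of (6) tends to $0$. Since $r>\mathcal R^*_{\mathrm P}$ was arbitrary and $\mathcal R_{\mathrm P}(f_{\mathrm D,\lambda_n})\ge\mathcal R^*_{\mathrm P}$ always holds, we obtain convergence in probability.

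*(ii)* If $\lambda_n^2n/\ln n\to\infty$, the right side of (6) is eventually at most $n^{-2}$. By the Borel–Cantelli lemma, $\limsup_n\mathcal R_{\mathrm P}(f_{\mathrm D,\lambda_n})\le r$ almost surely. Taking all rational $r>\mathcal R^*_{\mathrm P}$ gives almost sure convergence. Finally, if $\lambda_n^{2+\delta}n\to\infty$, then eventually $\lambda_n^2n\ge n^{\delta/(2+\delta)}$, so $\lambda_n^2n/\ln n\to\infty$. $\square$

## REFERENCES

Arratia, R. and Baxendale, P. (2015). Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. *Probability Theory and Related Fields* **162** 411–429.

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research* **3** 463–482.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research* **2** 499–526.

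Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields* **138** 305–321.

Christmann, A., Van Messem, A., and Steinwart, I. (2009). On consistency and robustness properties of Support Vector Machines for heavy-tailed distributions. *Statistics and Its Interface* **2** 311–327.

Feldman, V. and Vondrák, J. (2018). Generalization bounds for uniformly stable algorithms. *Advances in Neural Information Processing Systems* **31**. arXiv:1812.09859.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium* **1** 221–233.

Klochkov, Y. and Zhivotovskiy, N. (2021). Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. arXiv:2103.12024.

Köhler, H. (2023). On the connection between $L_p$ and risk consistency and its implications on regularized kernel methods. arXiv:2303.15210.

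McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics 1989*, pages 148–188. Cambridge University Press.

Nguyen-Cung, T. and Nguyen, B. T. (2026). Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677.

Rockafellar, R. T. (1976). Integral functionals, normal integrands and measurable selections. In *Nonlinear Operators and the Calculus of Variations*, Lecture Notes in Mathematics 543, pages 157–207. Springer.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2010). Learnability, stability and uniform convergence. *Journal of Machine Learning Research* **11** 2635–2670.

Steinwart, I. (2005). Consistency of support vector machines and other regularized kernel classifiers. *IEEE Transactions on Information Theory* **51** 128–142.

Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation* **15** 1397–1437.
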